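# A Strictly Improving Linear Programming Algorithm with a Linear Expected Number of Iterations on Random Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In practice the simplex method solves a linear program with $m$ equations in a small multiple of $m$ pivots. The bounds proved for complete simplex algorithms on random problems grow faster than $m$. We prove a linear bound for a variant of the least-squares algorithm of Leichner, Dantzig and Davis, which solves a linear program through a series of Phase I problems. The variant chooses each objective target by a ratio test, so that each Phase I problem is solved by adding or dropping one column.

Suppose that the costs equal 1 and that the $n\ge(2+\epsilon)m$ columns are drawn independently from a rotation-invariant distribution whose coordinates have a log-concave density. Then the expected total number of iterations is $O_\epsilon(m)$, however large $n$ is. This order is optimal, and the bound becomes $(3+o(1))m$ when $m$ and $n/m$ tend to infinity.

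We also treat an arbitrary linear program with $n\ge m$ whose matrix and costs receive Gaussian noise of relative size $\delta\le1$ in the spectral norm. There the expected number of iterations is $O(\delta^{-1}\sqrt{mn}\,\ln^2(n/\delta))$.

## 1 Introduction

Dantzig [10] reported that the simplex method typically needs between $m$ and $3m$ iterations on a problem with $m$ equations. Probabilistic analysis has explained why the count is polynomial, but it has not reached this linear rate.

For unit costs and $n$ independent rotation-invariant columns, Borgwardt [8] proved the sharp bound $O(m^2n^{1/(m-1)})$ for Phase II of the shadow vertex method. For Gaussian columns and $n\to\infty$, that method takes on the order of $m^{3/2}\sqrt{\ln n}$ pivots [7]. In sign-invariant models, Haimovich [16] bounded the expected length of a parametric path linearly, but the cost of reaching the path is not included. The complete algorithm of Adler and Megiddo [1] is quadratic.

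Leichner, Dantzig and Davis [17] proposed to outperform the simplex method by giving up square bases. Their algorithm raises a target for the objective value and solves a nonnegative least-squares problem for each target, starting from the previous basis. They expected successive bases to be similar, and supported the method by experiments.

We show that this approach attains the linear rate in Borgwardt's model, under a log-concavity assumption, when the targets are chosen by a ratio test. An iteration costs $O(mn)$ operations, as a dense simplex pivot does. To our knowledge this is the first linear expected bound for a complete pivoting algorithm in this model. The results concern exact arithmetic, and they do not cover the longer steps between targets used in [17].

Section 2 describes the algorithm and its relation to earlier methods.

Section 3 proves the linear bound. The proof rests on two facts. The dual estimate obtained from the residual can change direction only while its norm grows. Also, the expected size of the basis, which never exceeds $m$, measures that growth.

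Section 4 treats Gaussian perturbations of arbitrary problems. In the model of Spielman and Teng [21], with columns of norm at most 1 and noise of standard deviation $\sigma\le1$, we obtain $O(m\sigma^{-1}\ln^2(n/\sigma))$ iterations. The best simplex bound we know is $O(m^{11/4}\sigma^{-1/2}\ln^{7/4}n)$, due to Bach and Huiberts [3]. Up to logarithms, ours is smaller when $\sigma>m^{-7/2}$ and theirs is smaller otherwise.

Section 5 gives conclusions and open questions.

## 2 The Least-Squares Algorithm

### 2.1 The Problem

We consider

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{2-1}$$

where $A\in\Re^{m\times n}$ has columns $A_j$, $n\ge m\ge2$, and $b\ne0$. Vector norms are Euclidean and matrix norms are spectral. The Phase I problem of [17] with target $z$ is

$$\min_{x\ge0,\ x_0\ge0}\ (z-c^Tx-x_0)^2+\|b-Ax\|^2. \tag{2-2}$$

Let $P=\{y:A^Ty\le c\}$ be the dual feasible set, and suppose for now that it is nonempty. For $t\ge0$, let $y(t)$ be the point of $P$ nearest to $tb$. It is characterized by

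$$tb-y=A\lambda,\qquad \lambda\ge0,\qquad A^Ty\le c,\qquad \lambda^T(c-A^Ty)=0. \tag{2-3}$$

We call $y(\cdot)$ the *path* of $(A,b,c)$. Column $j$ is *tight* at $y$ if $A_j^Ty=c_j$. It is *critical* at $t$ if it is tight at $y(t)$ and $\lambda_j=0$. The data are *regular* if the following conditions hold.

- **(R1)** At every point of $P$, the tight columns are linearly independent.
- **(R2)** At each $t$ at most one column is critical. Only finitely many $t$ have a critical column, and $t=0$ has none.

Under (R1), $\lambda(t)$ is unique and continuous. Its support $B=B(t)$ is the *basis*, which may have fewer than $m$ columns. The values of $t$ with a critical column are the *breakpoints*.

Put $G=A_B^TA_B$, let $Q$ be the orthogonal projector onto the null space of $A_B^T$, and let $w=A_BG^{-1}c_B$. While the basis is $B$,

$$y(t)=w+tQb,\qquad \lambda_B(t)=G^{-1}(tA_B^Tb-c_B),\qquad Qw=0. \tag{2-4}$$

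**Lemma 2.1**
(a) For every $A$ and $b$, the data are regular for almost every $c$ with $P\neq\emptyset$.
(b) If (R1) holds and $c>0$, the data are regular for almost every $b$.

**Proof:** A dependent set $S$ of columns can be tight only if $c_S$ lies in the range of $A_S^T$, which is a proper subspace. This gives (R1) in (a).

If an independent set $S$ is the tight set at $y(t)$, then $\lambda_S=t\xi-\zeta$, where $\xi=(A_S^TA_S)^{-1}A_S^Tb$ and $\zeta=(A_S^TA_S)^{-1}c_S$. The maps $b\mapsto\xi$ and $c\mapsto\zeta$ are onto.

In (a), for almost every $c$, no entry of $\zeta$ is zero and no two entries of $t\xi-\zeta$ have a common zero. In (b), for almost every $b$, no entry of $\xi$ is zero and no two entries of $t\xi-\zeta$ have a common positive zero. In that case no column is tight at $y(0)=0$. Since there are finitely many sets $S$, (R2) follows. □

By (a), primal degeneracy is no obstacle to regularity.

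### 2.2 The Series of Phase I Problems

**Theorem 2.2**
Suppose the data are regular. For $t>0$ let $x(t)=\lambda(t)/t$ and $z(t)=c^Tx(t)-1/t$.

1. The vector $x(t)$, with $x_0=0$, solves (2-2) for the target $z(t)$. The target strictly increases with $t$, and the norm of the residual strictly decreases.
2. The basis is constant between breakpoints. At each breakpoint the critical column enters or leaves.
3. For the last basis, let $x_B=G^{-1}A_B^Tb$, let the other entries of $x$ be zero, and let $r=Qb$. Then $x\ge0$, $b=Ax+r$, $A^Tr\le0$ and $b^Tr=\|r\|^2$. If $r=0$, then $x$ is optimal for (2-1). Otherwise (2-1) is infeasible.

**Proof:**

Part 1: The residual is $(z-c^Tx,\ b-Ax)=(-1,y)/t$. Its inner product with the augmented column $(c_j,A_j)$ is $(A_j^Ty-c_j)/t$. This is nonpositive, and it is zero for $j\in B$. The inner product with the column of $x_0$ is negative. These are the optimality conditions for (2-2).

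Since $c^Tx=y^TAx=b^Ty-\|y\|^2/t$, equation (2-4) gives

$$z(t)=b^Tw-\frac{1+\|w\|^2}{t},\qquad \frac{1+\|y\|^2}{t^2}=\frac{1+\|w\|^2}{t^2}+\|Qb\|^2 .$$

This proves both monotonicity statements.

Part 2: If no column is critical, the basis is locally constant by continuity. Near a breakpoint only the critical column $j$ can change status. If it did not, its slack or its multiplier would be a nonnegative affine function with an interior zero. That function would vanish on an interval, contrary to (R2).

Part 3: Divide (2-3) by $t$ and let $t\to\infty$. This gives $x\ge0$, $b=Ax+r$ and $A^Tr\le0$, and $b^Tr=\|r\|^2$ holds because $Q$ is a projector. If $r=0$, then $w\in P$ is complementary to $x$. Otherwise $r$ is a Farkas certificate. □

### 2.3 The Algorithm

**Pseudocode for PATH$(A,b,c)$**

0. Initialization. Set $t:=0$ and $B:=B(0)$.
1. Least squares. From (2-4), compute the affine functions $\lambda_j(\cdot)$ for $j\in B$ and $c_j-A_j^Ty(\cdot)$ for $j\notin B$.
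2. Ratio test. If none of these functions is decreasing, go to 4. Otherwise advance $t$ until one of them reaches zero, and let $j$ be its index.
3. Transition. Drop $j$ from $B$ if it is present, and add it otherwise. Go to 1.
4. Output $x$ and $r$ as in Theorem 2.2.

An *iteration* is one execution of Step 3. With an updated QR factorization of $A_B$, each pass through the loop costs $O(mn)$ operations.

**Finding $B(0)$**

If $c>0$, then $B(0)=\emptyset$. Otherwise draw $\tilde c$ uniformly from $[1,2]^n$. Run PATH with columns $(c_j,A_j)$, right-hand side $(-1,0)$ and costs $\tilde c$. Let its output be $x$ and $r=(r_0,\tilde r)$.

Case 1: $r\ne0$. Then $r_0=-\|r\|^2<0$. The vectors $y=\tilde r/|r_0|$ and $\lambda=x/|r_0|$ satisfy (2-3) at $t=0$. Thus $B(0)$ is the support of $x$, and we run PATH$(A,b,c)$.

Case 2: $r=0$. Then $Ax=0$, $x\geq0$ and $c^Tx=-1$, so (2-1) is unbounded or infeasible. A run of PATH$(A,b,\tilde c)$ decides which.

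**Related algorithms**

Suppose a target is placed slightly beyond a breakpoint. The old basis then has exactly one negative weight or exactly one eligible column. The transition and Phase I procedures of [17] therefore perform exactly Step 3, under any column selection rule.

The path itself is classical. It is an instance of Wolfe's parametric quadratic programming [22], applied to the regularization of Mangasarian and Meyer [19]. Li and Singer [18] proved a polynomial smoothed bound of high degree for the related lasso path.

The target update of [17] is closely related to the later LP-Newton method [13]. For the inner least-squares algorithm, there is a bound polynomial in the dimensions and a circuit imbalance measure [14], and there are exponential examples [11].

## 3 The Expected Number of Iterations

### 3.1 The Problem

In this section $c=(1,\dots,1)^T$ and $b\neq0$ is fixed. The columns are independent copies of a rotation-invariant random vector $a$, whose first coordinate $\alpha$ has a log-concave density $f$. Examples are the Gaussian distribution, the uniform distribution on a ball, and, for $m\ge3$, the uniform distribution on a sphere.

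For $h\ge0$ put

$$F(h)=\Pr(\alpha>h),\qquad \Lambda(h)=-\ln(2F(h)).$$

The tail of a log-concave density is log-concave. Hence $\Lambda$ is convex with $\Lambda(0)=0$, and

$$\Lambda(k)\ge (k/h)\,\Lambda(h)\qquad(k\ge h>0). \tag{3-1}$$

We use three consequences. For $k\ge h>0$ and $0<\beta\le\Lambda(h)$,

$$F(k)\le F(h)\Big(\frac hk\Big)^{\beta},\qquad E[\alpha;\alpha>h]\le hF(h)\Big(1+\frac1{\Lambda(h)}\Big),\qquad 2\max f\le\frac{\Lambda(h)}h. \tag{3-2}$$

The first two follow from $F(k)\le F(h)e^{-\Lambda(h)(k/h-1)}$ and $E[\alpha;\alpha>h]=hF(h)+\int_h^\infty F$. The third follows from $2\max f=2f(0)=\Lambda'(0)$.

### 3.2 Two Properties of the Path

The next two lemmas hold for all regular data. From now on, a prime denotes differentiation with respect to $s=\ln t$.

**Lemma 3.1**
Between breakpoints,

$$y'=y-w=Qy,\qquad (\tfrac12\|y\|^2)'=\|y'\|^2\le\|y\|^2 .$$

If $y\ne0$, let $q=(\ln\|y\|)'$ and let $\theta$ be the speed of $y/\|y\|$. Then $0\le q\le1$ and $\theta^2\le q$.

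**Proof:** By (2-4), $y'=tQb=Qy$, so $y^Ty'=\|Qy\|^2$. Hence $q=\|y'\|^2/\|y\|^2$ and $\theta^2=q-q^2$. □

Let $P^j$ and $y^j(t)$ be the dual feasible set and the path of the problem with column $j$ removed.

**Lemma 3.2**
We have $j\in B(t)$ if and only if $A_j^Ty^j(t)>c_j$. If $j\notin B(t)$, then $y^j(t)=y(t)$.

**Proof:** If $\lambda_j=0$, then $y$ satisfies (2-3) for the smaller problem. Thus $y=y^j$ and $A_j^Ty^j\le c_j$. Conversely, if $A_j^Ty^j\le c_j$, then $y^j$ and its multipliers satisfy (2-3) for the full problem with $\lambda_j=0$. The multipliers are unique. □

This is the observation behind the sampling lemma of [15]. It is useful because $y^j$ does not depend on column $j$. The iterations involving that column are the crossings of a fixed curve by a random hyperplane.

### 3.3 Counting Crossings

**Lemma 3.3**
Let $y(s)$ be a fixed path of regular data that never vanishes. Put $h=1/\|y\|$ and $V=F(h)$. The expected number of changes in the indicator of $a^Ty(s)>1$ for $s\le s_1$ is at most

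$$V(s_1)+\int_{-\infty}^{s_1}\rho\,ds,$$

where, almost everywhere,

$$0\le\rho\le1\qquad\text{and}\qquad \rho^2\le\Big(1+\frac1{\Lambda(h)}\Big)VV'. \tag{3-3}$$

**Proof:** We argue as in Crofton's formula. The projection of $a$ onto any plane has a length $R$ and an independent uniform angle. Let $K(h)=\Pr(R>h)$.

For a unit vector $v$ in that plane, the event $a^Tv>h$ corresponds to an arc of angles, which is empty unless $R>h$. Turning $v$ through an angle $\gamma$ therefore changes the indicator with probability at most $K(h)\gamma/\pi$. Lowering $h$ to $k$ changes it with probability $F(k)-F(h)$.

Apply these two moves between consecutive points of a partition, first turning and then lowering. By Lemma 3.1, $h$ is nonincreasing, so $K(h)$ is nondecreasing. Summing and refining the partition gives the stated bound with $\rho=K(h)\theta/\pi\le1$.

Integration over the angle gives, for almost every $h$,

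$$f(h)=\frac1\pi E\big[(R^2-h^2)^{-1/2};R>h\big],\qquad E[\alpha;\alpha>h]=\frac1\pi E\big[(R^2-h^2)^{1/2};R>h\big].$$

By Cauchy–Schwarz, $(K(h)/\pi)^2\le f(h)\,E[\alpha;\alpha>h]$. On each piece of the path, either $q=\theta=0$ throughout or $h'<0$ throughout, so the exceptional values of $h$ do not matter. Now use $\theta^2\le q$, the identity $V'=f(h)hq$, and (3-2). □

### 3.4 The Linear Bound

We need the following theorem of Campi and Garatti [9]. Minimize a linear function over a closed convex subset of $\Re^d$, subject to $k\geq d$ independent, identically distributed closed convex constraints. Suppose that every finite set of these constraints leaves a feasible set with interior and a unique minimizer. Let $V$ be the probability that a fresh constraint is violated by the minimizer. Then

$$\Pr(V>p)\le\Pr\big(\mathrm{Bin}(k,p)\le d-1\big). \tag{3-4}$$

**Theorem 3.4**
Let $N$ be the number of iterations of PATH in the model of Section 3.1, and fix $\epsilon>0$. The following statements hold uniformly over the admissible distributions.

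(a) $EN\le C(\epsilon)\,m$ whenever $n\ge(2+\epsilon)m$.

(b) $EN\le(3+o(1))\,m$ as $m\to\infty$ and $n/m\to\infty$.

(c) If $n\ge(2+\epsilon)m$ and $n\ge n_0(\epsilon)$, then with probability at least $1-n^{-4}$ the problem has an optimal solution, and every feasible solution uses at least $m$ columns. In particular, $EN\ge(1-n^{-4})m$.

**Proof:** The law of $N$ depends on neither the length nor the direction of $b$. We may therefore take $b$ to be standard Gaussian and independent of $A$.

Since $\alpha$ has a density, almost surely any $m$ columns are independent and no $m+1$ are tight at one point. By Lemma 2.1(b) the data are almost surely regular, with or without any one column. Each basis occupies an interval of $t$, so $N\le2^n$. We may thus assume that $n$ is large in terms of $\epsilon$.

Put

$$p=\frac{(\sqrt m+3\sqrt{\ln n})^2}{n-1},\qquad \Lambda_0=\ln\frac1{2p},\qquad \Lambda_*=\ln\frac n{2m}\ge\ln(1+\epsilon/2).$$

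If $m\ge\ln^2n$, then $\Lambda_*-\Lambda_0=o(1)$. Otherwise $\Lambda_*-\Lambda_0=O(\ln\ln n)$ and $\Lambda_*\sim\ln n$. In both cases $\Lambda_0/\Lambda_*\to1$, so $p<1/2$.

Define $0<h_0\le h_*$ by $F(h_0)=p$ and $F(h_*)=m/n$. By (3-1),

$$1\le h_*/h_0\le\Lambda_*/\Lambda_0\to1 . \tag{3-5}$$

Shift the origin of $s$ so that $t=e^s/(h_0\sqrt m)$.

**Part 1: The path stays in a ball.** Fix $b$ and $t$. Projection onto $P$ minimizes one extra variable over the epigraph of $\|y-tb\|^2$, subject to the random constraints. So (3-4) applies with $d=m+1$, and the violation probability is $F(1/\|y\|)$.

Take $k=n-1$ or $k=n$ columns, and put $\mu=(n-1)p$. The Chernoff bound gives

$$\Pr\big(\|y(t)\|>1/h_0\mid b\big)\le\Pr\big(\mathrm{Bin}(n-1,p)\le m\big)\le e^{-(\mu-m)^2/(2\mu)}\le n^{-4}.$$

Since $\|y(t)\|$ is nondecreasing, for both values of $k$ we have

$$\Pr\Big(\sup_t\|y(t)\|>1/h_0\ \Big|\ b\Big)\le n^{-4}. \tag{3-6}$$

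A bounded path ends with $Qb=0$, and hence with an optimal solution. Almost surely $b$ is not spanned by $m-1$ columns. This proves (c).

**Part 2: The size of the basis.** Let $h$, $V$ and $\rho$ be the functions of Lemma 3.3 for the path $y^n$. By Lemma 3.2 and symmetry,

$$D(s):=E|B(t)|=n\,EV(s)\le m .$$

Thus $D$ is nondecreasing and absolutely continuous, with $D'=nEV'$.

The map $b\mapsto y(t)$ is Lipschitz. Its Jacobian is $tQ$ almost everywhere, and $\operatorname{tr}Q=m-|B|$. Gaussian integration by parts, as in [20], gives

$$t\,(m-D)=E[b^Ty].$$

Since $0\in P$, we always have $\|y\|\le t\|b\|$. Together with (3-6), this gives $E[b^Ty]\le\sqrt m/h_0+tmn^{-4}$. Therefore

$$m-D(s)\le m\,(e^{-s}+n^{-4}). \tag{3-7}$$

For small $s$ we use $h\ge1/(t\|b\|)$. By (3-2), for $0<\beta\le\Lambda_*$,

$$E\big[\,|B|\ \big|\ b\big]\le\min\Big\{m,\ nF\Big(\frac1{t\|b\|}\Big)\Big\}\le m\,(h_*t\|b\|)^\beta .$$

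Hence

$$J:=\frac1m\int_{-\infty}^0D\,ds\ \le\ \frac1\beta\Big(\frac{h_*}{h_0}\Big)^{\beta}E\Big(\frac{\|b\|}{\sqrt m}\Big)^{\beta}. \tag{3-8}$$

Taking $\beta=\min\{2,\Lambda_*\}$ shows that $J=O_\epsilon(1)$. In the limit of (b), every fixed $\beta$ is eventually allowed, and the right side of (3-8) tends to $1/\beta$. So in that limit $J\to0$.

**Part 3: Late iterations.** At a breakpoint, let $S$ be the tight set and $j$ the critical column. Let $w_S$ be the shortest solution of $A_S^Ty=c_S$, and let $\xi$ be the normalized $j$th row of the pseudoinverse $A_S^+$. The equation $\lambda_j=0$ reads

$$t\,\xi^Tb=\xi^Tw_S .$$

Also $\|w_S\|\le\sum_{i\in S}1/\gamma_i$, where $\gamma_i$ is the distance from $A_i$ to the span of the other columns of $S$.

Fix $S$ and $j$. By (3-2), $\Pr(\gamma_i\le h_0e^{-2n})\le\Lambda_0e^{-2n}$. If no $\gamma_i$ is this small, a breakpoint with $s\geq4n$ requires $|\xi^Tb|\le m^{3/2}e^{-2n}$. Since $\xi^Tb$ is standard normal, the pair $(S,j)$ produces such a breakpoint with probability at most $(m\Lambda_0+m^{3/2})e^{-2n}$.

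There are at most $m2^n$ pairs, and each produces at most one breakpoint. So the expected number of iterations with $s\geq4n$ is $O(1)$.

**Part 4: The remaining iterations.** Lemmas 3.2 and 3.3 and Part 3 give

$$EN\le m+nE\int_{-\infty}^{4n}\rho\,ds+O(1).$$

The inequality $h<h_0$ requires $t\|b\|>1/h_0$, and hence $s>-\|b\|/\sqrt m$. By (3-6) and $\rho\le1$, the part of the integral where $h<h_0$ contributes at most $n\cdot n^{-4}(4n+1)=O(1)$.

Where $h\ge h_0$, (3-3) gives $\rho\le\sqrt{\kappa VV'}$ with $\kappa=1+1/\Lambda_0$. For any interval $I$ and positive weight $\omega(s)$, Cauchy–Schwarz gives

$$nE\int_I\sqrt{VV'}\,ds\le\Big(\int_ID'\omega\,ds\Big)^{1/2}\Big(\int_I\frac D\omega\,ds\Big)^{1/2}. \tag{3-9}$$

On $I=[4\ln n,\,4n]$ take $\omega=1$. By (3-7), the right side of (3-9) is at most $(2mn^{-4}\cdot4nm)^{1/2}=O(1)$.

On $I=(-\infty,\,4\ln n]$ take $\omega=\max\{1,e^{s/2}\}$. Then $\int_ID/\omega\le m(J+2)$. Integration by parts and (3-7) give

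$$\int_ID'\omega\,ds\le m+\int_0^{4\ln n}(m-D)\,\tfrac12e^{s/2}\,ds\le m\,(2+n^{-2}).$$

Altogether,

$$EN\le m+m\sqrt{\kappa\,(2+n^{-2})(2+J)}+O(\sqrt\kappa).$$

In (a), both $\kappa$ and $J$ are $O_\epsilon(1)$. In (b), $\kappa\to1$ and $J\to0$. □

### 3.5 Discussion

By (c), any method that builds its solution one column at a time needs at least $(1-o(1))m$ iterations on average. So the order of growth in Theorem 3.4 cannot be improved.

The absence of $n$ from the bound is also notable. For columns uniform on the sphere and fixed $m$, the diameter of the graph of $P$ grows at least like $n^{1/(m-1)}$ with high probability [6]. No simplex rule on $P$ can then have a bound free of $n$ from every starting vertex. The least-squares path avoids this obstacle because it starts inside $P$ and needs no initial vertex.

## 4 Perturbed Problems

### 4.1 Perturbing the Matrix and the Costs

We first bound a single run of PATH in dimension $d$. If $P$ is empty, the run is counted as having no iterations.

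**Lemma 4.1**
Let $n\ge2$ and $2\le d\le n+1$, and fix a unit vector $b\in\Re^d$. Let the columns $A_j\sim N(\bar A_j,I_d)$ and the costs $c_j$ all be independent. Suppose that $\|\bar A_j\|\le\nu$, that $E|c_j|\le\nu+2$, and that each $c_j$ has density at most 1. Put

$$H=n(\nu+2),\qquad \Gamma=\min\big\{d\max_j\|\bar A_j\|,\ \sqrt d\,\|\bar A\|\big\}.$$

Then the expected number of iterations is $O\big((d\ln n+\Gamma\sqrt{\ln n})\ln H\big)$.

**Proof:** The data are almost surely regular by Lemma 2.1(a). Almost surely no $c_i$ is zero, so $0$ is either interior to $P^j$ or outside it, and $y^j(t)\ne0$ for $t>0$. Terms for which $P^j=\emptyset$ are read as zero below.

Condition on $c$ and on all columns except $A_j$. Each iteration involving $j$ is a zero of the Gaussian process $X(s)=A_j^Ty^j-c_j$.

We use Rice's formula [2, Theorem 3.2]. For a Gaussian process with $C^1$ paths and positive variance, the expected number of zeros is the integral of $E[\,|X'|\mid X=0]$ times the density of $X$ at $0$. We apply it on each piece of $y^j$ and call the integrand $\rho_j$.

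Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$\mu_j=\frac{\bar A_j^Ty^j-c_j}{\|y^j\|},\qquad v^j=\frac{(y^j)'}{\|y^j\|}.$$

Given $X=0$, the column $A_j$ equals $\bar A_j-\mu_jy^j/\|y^j\|$ plus a standard Gaussian vector orthogonal to $y^j$. Since $\|v^j\|\le1$,

$$\rho_j\le\varphi(\mu_j)\big(|\bar A_j^Tv^j|+|\mu_j|+1\big). \tag{4-1}$$

Let $Q^j$ and $w^j$ be the quantities in (2-4) for $y^j$. Then $X'=0$ if $Q^j=0$, and $X'=c_j-A_j^Tw^j$ whenever $X=0$. Together with (4-1), this gives

$$\rho_j\le(\nu+1)\psi_j,\qquad \psi_j=\min\Big\{\mathbf 1[Q^j\ne0],\ \frac{|c_j|+\|w^j\|}{\|y^j\|}\Big\}. \tag{4-2}$$

**Part 1: The rate per unit of $s$.** The conditional probability that $y^j$ violates constraint $j$ is $\Phi(\mu_j)$. If $P\ne\emptyset$, at most $d$ indices have this property, by Lemma 3.2. If $P=\emptyset$, at most $d+1$ indices have $P^j\ne\emptyset$, by Helly's theorem.

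If instead $y^j$ satisfies constraint $j$ strictly, then $v^j$ equals $y'/\|y\|$, which does not depend on $j$. Therefore

$$\sum_jE\,\Phi(\mu_j)\le d+1,\qquad \sum_jE\big[\Phi(-\mu_j)(\bar A_j^Tv^j)^2\big]\le\|\bar A\|^2 .$$

We have $\Phi(-|\mu|)\le\Phi(\mu)$ and $\Phi(-|\mu|)\le\sqrt{\Phi(\mu)\Phi(-\mu)}$. Using the first directly and the second with Cauchy–Schwarz, we obtain

$$\sum_jE\big[\Phi(-|\mu_j|)\,|\bar A_j^Tv^j|\big]\le2\Gamma .$$

Let $\ell=\sqrt{2\ln n}$. For $|\mu|\le\ell$, the Mills ratio bound gives $\varphi(\mu)\le(1+\ell)\Phi(-|\mu|)$. The terms of (4-1) with $|\mu_j|>\ell$ sum to at most $\Gamma+\ell+1$. Hence

$$\sum_jE\rho_j=O(d\ln n+\Gamma\sqrt{\ln n}). \tag{4-3}$$

It remains to show that, for an absolute constant $C$, only $O(1)$ iterations are expected outside $H^{-2}\le t\le H^C$.

**Part 2: Small $t$.** The function $A_j^Ty^j(t)$ does not depend on $c_j$. Its total variation on $[0,H^{-2}]$ is at most $\|A_j\|H^{-2}$. Since $c_j$ has density at most 1, this also bounds the expected number of crossings of the level $c_j$. The expected sum over $j$ is $O(1)$.

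**Part 3: Large $t$.** We claim that for $T\ge1$ and $Y=T^{1/12}$,

$$\int_T^{2T}E\psi_j\,\frac{dt}t\le\frac{H^{O(1)}}Y. \tag{4-4}$$

Summing this over $T=2^kH^C$, $k\geq0$, and using (4-2) will finish the proof.

Since $\psi_j\le1$, we may assume $Y\ge4\sqrt d$. We now work with the problem without column $j$ and omit the superscript. We exclude four events. Two of the estimates use monotonicity in one coordinate, as in the isolation arguments of [5].

*(i) $Q\neq0$ and $\|y\|\le Y^9$.* For any point $p$, let $\mathcal E(p)$ be this event for the projection of $p$ onto $P$. The coordinate $y_i$ of that projection is nondecreasing in $p_i$, with derivative $Q_{ii}$ almost everywhere. Thus

$$\int Q_{ii}\,\mathbf 1[\,|y_i|\le Y^9]\,dp_i\le2Y^9 .$$

Take $p=t(b+g/Y)$, where $t\ge T/2$ and $g$ is an independent standard Gaussian vector. Each $p_i$ has density at most $Y/T$. Since $Q\ne0$ implies $\operatorname{tr}Q\ge1$, we get $\Pr\mathcal E(p)\le2d/Y^2$.

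There is a rotation $U$ with $Up=\|p\|b$ and $\|U-I\|\le2\|g\|/Y$. Applying it to the columns only moves their means. This changes their joint law by at most $\sqrt n\,\nu\|U-I\|$ in total variation. So, writing $e(t)=\Pr\mathcal E(tb)$,

$$E_g\,e\big(t\,\|b+g/Y\|\big)\le H^{O(1)}/Y .$$

Integrate over $[T/2,4T]$ with respect to $dt/t$. With probability at least $1/2$ we have $\|g\|\le Y/2$, and then the argument of $e$ covers $[T,2T]$. Hence $\int_T^{2T}e(t)\,dt/t\le H^{O(1)}/Y$.

For the other three events, fix $t\in[T,2T]$.

*(ii) One of the $n$ costs exceeds $Y$ in absolute value.* This has probability at most $H/Y$.

*(iii) The origin is within $1/Y$ of the boundary of the convex hull of the columns.* We argue as in [12]. The average of the $n-1$ columns has covariance $I/(n-1)$ and is independent of their differences. By Ball's theorem [4], every convex body in $\Re^d$ has standard Gaussian surface area at most $4d^{1/4}$. Integrating over parallel bodies bounds the probability by $8d^{1/4}\sqrt n/Y$.

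*(iv) $\max_i\lambda_i\le3TY$ and $\operatorname{tr}G^{-1}>TY^2$.* For two cost vectors $c$ and $\hat c$, the conditions (2-3) give

$$(\lambda-\hat\lambda)^T(c-\hat c)\le-\|y-\hat y\|^2 .$$

So $\lambda_i$ is nonincreasing in $c_i$. By (2-4), its derivative is $-(G^{-1})_{ii}$ almost everywhere that $i\in B$. Integrating over each $c_i$ gives

$$E\big[\operatorname{tr}G^{-1};\ \max_i\lambda_i\le3TY\big]\le3nTY .$$

The probability of (iv) is therefore at most $3n/Y$.

Suppose that none of the four events occurs and that $\psi_j\ne0$. Then $\|y\|>Y^9$. The convex hull cannot contain the ball of radius $1/Y$ about the origin, since that would give $\|y\|/Y\le\max_iA_i^Ty\le Y$.

By (iii), there is thus a unit vector $\xi$ with $A_i^T\xi\le-1/Y$ for all $i$. Then $Y^2\xi\in P$, and

$$\frac1Y\sum_i\lambda_i\le\|A\lambda\|=\|tb-y\|\le2T+Y^2\le3T .$$

By (iv) and (ii), $\|w\|^2=c_B^TG^{-1}c_B\le nTY^4=nY^{16}$. Hence $\psi_j\le2\sqrt n/Y$. This proves (4-4). □

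**Theorem 4.2**
Let $b\ne0$ be arbitrary. Let the matrix with columns $(c_j,A_j)$ be obtained from an arbitrary matrix $\bar M$ by adding independent $N(0,\sigma^2)$ variables to its entries. Put $\nu=\max_j\|\bar M_j\|/\sigma$. The complete algorithm of Section 2.3 solves (2-1), or proves it infeasible or unbounded, in an expected number of iterations

$$O\Big(\Big(m\ln n+\min\Big\{m\nu,\ \frac{\sqrt m\,\|\bar M\|}\sigma\Big\}\sqrt{\ln n}\Big)\ln\big(n(\nu+2)\big)\Big).$$

In particular, this number is

- $O(m\sigma^{-1}\ln^2(n/\sigma))$ if $\sigma\le1$ and all $\|\bar M_j\|\le1$;
- $O(\delta^{-1}\sqrt{mn}\,\ln^2(n/\delta))$ if $\sigma=\delta\|\bar M\|/\sqrt n>0$ with $\delta\le1$;
- $O(m\ln^2n)$ if $\bar M=0$.

**Proof:** Multiplying the matrix, the costs or the right-hand side by a positive number does not change the sequence of bases. Divide the perturbed data by $\sigma$ and normalize $b$. Each of the three possible runs of PATH then satisfies the hypotheses of Lemma 4.1, with $d=m$ or $d=m+1$. The total number of iterations is at most the sum of their three counts. □

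In the second case, the noise matrix has spectral norm of order $\delta\|\bar M\|$. A fixed relative perturbation of any problem with $n=O(m)$ therefore makes the expected number of iterations nearly linear.

### 4.2 Degenerate Problems

Perturbing $A$ destroys sparsity and primal degeneracy. The same method gives a bound when both are kept, at the price of a norm bound and a tolerance.

**Theorem 4.3**
Let $A$ and $b$ be arbitrary, with $\|A_j\|\le1$ and $\|b\|=1$. Let the costs be independent with densities at most $1/\sigma$, and let $R>0$ and $0<\eta<1$. The expected number of iterations of PATH$(A,b,c)$ at which $\|y\|\le R$ and $\|b-Ax\|\ge\eta$ is at most

$$\frac{nR}\sigma\Big(1+\sqrt{\ln(1/\eta)}\Big).$$

**Proof:** At such an iteration $t\le R/\eta$, because $b-Ax=y/t$. If column $j$ is involved, then $y^j=y$ and $A_j^Ty^j=c_j$.

Consider the part of the curve $y^j$ with $t\le R/\eta$ and norm at most $R$. It does not depend on $c_j$. For $t\le R$ its length is at most $R$.

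On the remainder, $s$ ranges over an interval of length at most $\ln(1/\eta)$, and $\int\|(y^j)'\|^2ds\le R^2/2$ by Lemma 3.1. By Cauchy–Schwarz, the remainder has length at most $R\sqrt{\ln(1/\eta)}$.

The expected number of crossings of the level $c_j$ is at most the total length divided by $\sigma$. Sum over $j$. □

The condition $\|y\|\le R$ holds on the whole path whenever some optimal dual solution has norm at most $R$, since $y(t)$ maximizes $tb^Ty-\frac12\|y\|^2$ over $P$.

## 5 Summary and Conclusions

Section 2 arranged the Phase I problems of [17] so that consecutive bases differ in one column, while the target and the residual improve strictly. Section 3 showed that the whole series takes $\Theta(m)$ expected iterations for unit costs and $n\ge(2+\epsilon)m$ rotation-invariant columns with log-concave coordinates. Section 4 showed that, up to logarithms, the dependence on $m$ remains linear for Gaussian perturbations of arbitrary problems, including the work of finding a starting basis.

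**Future Work**

The target rule of [17] takes much longer steps and solves each Phase I problem greedily. We do not know whether it also needs only a nearly linear number of iterations on these problems.

Theorem 3.4 leaves open the range $n\approx2m$, where the problem passes from infeasible to feasible, and the exact asymptotic constant, which lies between 1 and 3. It would also be useful to combine the linear dependence on $m$ in Theorem 4.2 with the dependence $\sigma^{-1/2}$ of [3]. We have not tested the variant computationally.
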